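# CUPOLA: Near-Optimal Personalization Risk from One Round of Pseudo-Labels with Unknown Client Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model-agnostic personalized federated learning, clients communicate by labeling a public unlabeled pool. An unknown and possibly large part of that pool lies outside each client's support, where its predictions cannot be trusted. The risk contraction theorem for COSMOS controls this part through strong convexity and a small off-support gradient. It also requires accurate pseudo-labelers and an expansion factor $c>2w_1w_2+1$, where $w_1,w_2$ are density ratios, and it reaches risk $\tilde O(n^{-1/2})$ from $n$ public points.

We introduce CUPOLA, a one-round protocol that needs none of these conditions. For every $c>1$, its personalization risk is $\tilde O\big(W(\rho+d/n)/(c-1)\big)$, apart from classes below an explicit mass threshold. Here $W$ is a one-sided density ratio, $d$ is a VC dimension, and $\rho$ is the robustness loss, on the public distribution, of a coarse approximation to the target. The number of private labels required does not depend on $d$, on $n$, or on the final risk. We prove that the rate is optimal up to a logarithmic factor when labels are scarce, and that robustness on the client supports alone would not suffice. The main tool is a decomposition of the public pool into a few overlapping sets that no robust model can split.

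## 1 Introduction

Federated learning (FL) lets a group of clients train models without pooling their data [5]. Personalized FL allows different clients to receive different models, and model-agnostic FL further allows each client to keep its architecture private. Parameters and gradients then cannot be exchanged, so clients communicate through pseudo-labels on a shared unlabeled dataset [6–8].

The work closest to ours is COSMOS, by Rachmut, Ge, Zhang, Yeoh and Vorobeychik [1]. Building on the expansion framework of Wei et al. [2], they bound the personalization risk after $T$ rounds by

$$
\Big(\frac{4w_1w_2}{(c-1)^2}\Big)^{T}\cdot(\text{average risk of the initial local models})+\tilde O(n^{-1/2}). \tag{1}
$$

This guarantee has three limitations. First, it assumes that pseudo-labels outside a client's support have little influence. The on-support objective must be strongly convex, and the off-support gradient must be at most $\tau$, which enters the remainder in (1). Second, it requires $c>2w_1w_2+1\ge3$, so a mismatch between public and private data must be offset by stronger expansion. Third, it places conditions on the run of the algorithm. In every round, clusters must stay tight, predictions must stay confident and mostly correct, and local training must not raise the risk.

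The first limitation reflects a real failure of distillation. Take two neighboring inputs $x,x'$ of the same class, with public masses $1/3$ and $2/3$, and a client supported on $x$. A local model that is right on $x$ and wrong on $x'$ has zero risk. Yet the minimizer of disagreement with this model plus robustness loss is wrong on both points, and has risk one.

We address these limitations with CUPOLA (**C**ores of the **U**nlabeled **P**ool for **O**ne-round **L**abeling with **A**bstention). Before looking at its own data, a client extracts from the public pool a short list of overlapping sets, which we call *cores*. Every robust model in the client's class is nearly constant on each core. Conversely, a robust model that errs on a large part of a class must err on a noticeable part of some core. The client labels the cores with a few private examples, and the server trains robust models that respect those labels.

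The paper makes three contributions.

1. **Algorithmic Framework.** CUPOLA uses one upload of pseudo-labels and no knowledge of supports or importance weights. The number of server models is determined by the data and is bounded independently of the number of clients, given the set of client architectures.
2. **Theoretical Guarantee.** We replace (1) by $\tilde O\big(W(\rho+d/n)/(c-1)\big)$ for every $c>1$. We assume no convexity, margin, pseudo-labeler accuracy or safe updates, and no expansion of the public distribution.
3. **Lower Bound.** We show that the joint dependence on $W,\rho,d,n$ and $c$ is optimal up to a logarithmic factor when labels are scarce.

Two of our requirements do not appear in [1]. We ask for an explicit, dimension-free number of private labels in place of accurate pseudo-labelers. We also measure robustness on the whole public distribution. Section 6 shows that on-support robustness is insufficient when supports are unknown, and Section 5.3 shows that it is sufficient when importance weights are known.

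## 2 Related Work

**Model-Agnostic Federated Learning.** FedMD [6], COMET [7] and FedCT [8] communicate only predictions on public data. COSMOS [1] adds clustered server models and the bound (1). Letting clients abstain on unfamiliar public points is an existing idea, used for example in FedCC [9]. Our contribution is a rule for where to predict that yields a near-optimal risk bound.

**Learning under Expansion.** Wei et al. [2] show that consistency regularization multiplies the error of a pseudo-labeler by $2/(c-1)$ when $c>3$, up to a robustness term. Cai et al. [3] impose robustness as a constraint instead of a penalty, which handles every $c>1$ and removes the teacher's error from the bound. We borrow this device. They also allow an unlabeled distribution that covers the target, but its components must expand, and the teacher is fitted on the source distribution. Lang et al. [4] treat teachers that abstain outside a given set, and He and Huang [10] study consistency correction under squared loss. In our setting, the expanding region is an unknown part of a pool that need not expand anywhere else.

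**Learning from Few Labels.** Balcan and Blum [11] bound label complexity through a cover of the hypotheses that are compatible with unlabeled data from the target distribution. Under our public distribution such a cover can have $2^{\Omega(d)}$ members, since robust models may vary freely outside the client's support. HaoChen et al. [12] assume that the entire augmentation graph has few weakly connected parts. Oberman [13] obtains transductive rates for graphs with balanced components. We need neither assumption.

**Unbreakable Sets and Tangles.** Our cores are a statistical analogue of the unbreakable sets of Cygan et al. [15]. The operation of discarding one side of a cut while keeping its separator comes from graph decomposition; see in particular Anand et al. [16, Lemma 4.2]. Locating a well-connected region by orienting all small cuts is the idea behind the tangles of Robertson and Seymour [14], which Klepper et al. [17] apply to clustering. What we add is a construction from nearly optimally many samples, and a proof that its output certifies low risk for every covered expanding distribution.

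## 3 Model

There are $N$ clients, a server, and $M$ classes. Client $i$ holds $m$ i.i.d. inputs from a distribution $\mathcal D_i$ on $\mathcal X$, labeled by $y_i:\mathcal X\to[M]$. The setting of [1] is the case where all $y_i$ coincide. Everyone has a public set $U$ of $n$ i.i.d. unlabeled points from $\mathcal Q$. All samples are independent.

Client $i$ has a hypothesis class $\mathcal H_i$, and the server has a class $\mathcal H_S$. We identify a model with its hard predictions, and we assume that all sets and events below are measurable.

Each input has a known neighborhood $\mathcal N(x)\ni x$, with $x'\in\mathcal N(x)$ if and only if $x\in\mathcal N(x')$. The augmentation neighborhoods of [1,2] are an example. Let $\mathcal N(V)=\bigcup_{x\in V}\mathcal N(x)$. The *boundary* of a model $h$ is

$$
\partial h=\{x:\ h(x')\neq h(x)\text{ for some }x'\in\mathcal N(x)\}.
$$

Its probability is the robustness loss of [1]. For a class $\mathcal H$, let $\mathcal G(\mathcal H)$ consist of the sets $\{h=\ell\}$ and $\partial h$, for $h\in\mathcal H$ and $\ell\in[M]$. We assume that $\mathcal G(\mathcal H_S)$ and all $\mathcal G(\mathcal H_i)$ have VC dimension at most $d$, where $d\ge1$.

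**Learning Objective:** Write $R_i(h)=\mathcal D_i(h\ne y_i)$. We seek models $h_1,\dots,h_K\in\mathcal H_S$ and an assignment $\pi:[N]\to[K]$ with small *personalization risk*

$$
R^\dagger=\frac1N\sum_{i=1}^N R_i(h_{\pi(i)}).
$$

Appendix A collects the notation.

## 4 Algorithmic Approach

CUPOLA has a label-free *decomposition phase*, followed by a *labeling and distillation phase*. Its parameters are a public resolution $\sigma\in(0,1)$, a private resolution $\theta>0$, a robustness budget $\rho$, and a failure probability $\delta\in(0,1)$. Set

$$
L=\lceil\log_2(1/\sigma)\rceil+1,\qquad \Lambda=d\ln(2n+1)+\ln\frac{512Nn}{\delta},\qquad \varepsilon=\sqrt{8\Lambda/n}.
$$

We take from $U$ a block $U_*$ of $\lceil n/2\rceil$ points and further disjoint blocks $U_0,\dots,U_L$ of $\lfloor n/(2L+2)\rfloor$ points each. Their empirical measures are $\hat{\mathcal Q}_*$ and $\hat{\mathcal Q}_0,\dots,\hat{\mathcal Q}_L$.

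### 4.1 The Decomposition Phase

A *test* is a pair $(f,\ell)$ of a model and a label. Its two *sides* are $\{f=\ell\}$ and $\{f\ne\ell\}$.

**Definition 1 (Splitting tree).** A splitting tree is a finite binary tree with a test at each internal node and a set, called a *bag*, at each node. The root has bag $\mathcal X$. A node with bag $Z$ and test $(f,\ell)$ has children with bags

$$
(Z\cup\partial f)\cap\{f=\ell\}\qquad\text{and}\qquad (Z\cup\partial f)\cap\{f\ne\ell\}.
$$

The bags of the leaves are the *cores*.

An ordinary decision tree can scatter a class over many leaves by cutting off a little of it at each node. Adding back all of $\partial f$, including points discarded earlier, ensures that some leaf retains a substantial piece.

Each client builds a splitting tree from its own class using Algorithm 1. Ties are broken deterministically, so clients with the same class obtain the same cores.

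> **Algorithm 1: Core Extraction for Client $i$.**
>
> Let $\mathcal F_i=\{f\in\mathcal H_i:\hat{\mathcal Q}_0(\partial f)\le\sigma/(4L)\}$, and start with the one-node tree.
>
> For each pass $t=1,\dots,L$:
>
> 1. Let $s_t=\sigma\,(1+(t-1)/L)^2$. Set the *working set* $Y_v$ of each leaf $v$ equal to its bag $Z_v$.
> 2. While there are a leaf $v$, a model $f\in\mathcal F_i$ and a label $\ell$ such that both $Y_v\cap\{f=\ell\}$ and $Y_v\cap\{f\ne\ell\}$ have $\hat{\mathcal Q}_t$-mass greater than $s_t$, split $v$ by $(f,\ell)$. These two sets become the working sets of the corresponding children.
>
> Output the cores.

The passes involve no communication.

### 4.2 The Labeling and Distillation Phase

**Step 1: Local Labeling.** Client $i$ *reports* a pair $(C,\ell)$ of a core and a label if at least a $9\theta$ fraction of its examples both lie in $C$ and have label $\ell$. For each reported pair, it uploads the pseudo-label vector that equals $\ell$ on $U_*\cap C$ and abstains on the rest of $U_*$.

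**Step 2: Server-Side Clustering and Distillation.** A model $h$ *agrees with client $i$* if

$$
\hat{\mathcal Q}_*(C\cap\{h\ne\ell\})\le9\sigma\quad\text{for every pair }(C,\ell)\text{ reported by }i.
$$

This can be checked from the upload alone. Define

$$
\mathcal V_i(\mathcal H,r)=\big\{h\in\mathcal H:\ h\text{ agrees with client }i,\ \ \hat{\mathcal Q}_*(\partial h)\le(\sqrt r+\varepsilon)^2\big\}.
$$

The server chooses a smallest collection $h_1,\dots,h_K$ and an assignment $\pi$ such that $h_{\pi(i)}\in\mathcal V_i(\mathcal H_S,\rho)$ for all $i$. If none exists, its output is arbitrary.

**Step 3: Client-Side Distillation.** Client $i$ chooses a local model $f_i$ that minimizes $\hat{\mathcal Q}_*(\partial f)$ among the $f\in\mathcal H_i$ that agree with it.

## 5 Personalization Guarantees

The analysis faces two difficulties. First, the cores are chosen without reference to $\mathcal D_i$, yet they must detect every large error under it. Second, the tree has about $1/\sigma$ adaptively chosen tests. Bounding their boundaries and complexities all at once would require $\rho\lesssim\sigma^2$ and $n\gtrsim d/\sigma^2$, whereas we want conditions that are linear in $\sigma$ up to logarithms. All omitted proofs are in Appendix B.

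**Notation:** Let $\mu_{i\ell}(V)=\mathcal D_i(V\cap\{y_i=\ell\})$ and $p_{i\ell}=\mu_{i\ell}(\mathcal X)$. The *inner boundary* of a set $V$ is $\operatorname{in}(V)=\{x\in V:\mathcal N(x)\not\subseteq V\}$.

### 5.1 Cores

Our first lemma is deterministic. It applies to any splitting tree and any measure under which small sets expand.

**Lemma 1 (Cores detect large sets).** Let $a>0$ and $c>1$, and put $\eta=(c-1)a/(4c)$. Let $\mu$ be a finite measure such that $\mu(\mathcal N(V))\ge c\mu(V)$ whenever $\mu(V)\le a$. Consider a splitting tree in which every test $(f,\ell)$ has $\mu(\partial f)\le\eta$. If a set $E$ satisfies $\mu(E)>a$ and $\mu(\operatorname{in}(E))\le\eta$, then some core $C$ has $\mu(C\cap E)\ge\eta$.

Neither the size nor the depth of the tree enters this bound. The second lemma shows that Algorithm 1 produces few cores, and that no model in $\mathcal F_i$ splits them under the population distribution.

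**Lemma 2 (Cores are few and unbreakable).** Suppose $n\ge1024L^3\Lambda/\sigma$. With probability at least $1-\delta/2$, the following hold for every client $i$.

1. $\mathcal F_i$ contains every $f\in\mathcal H_i$ with $\mathcal Q(\partial f)\le\sigma/(8L)$, and every $f\in\mathcal F_i$ has $\mathcal Q(\partial f)\le\sigma/(2L)$.
2. There are at most $3/\sigma$ cores, and their $\mathcal Q$-masses sum to at most $2$.
3. For every core $C$, every $f\in\mathcal F_i$ and every label $\ell$,
$$
\min\big\{\mathcal Q(C\cap\{f=\ell\}),\ \mathcal Q(C\cap\{f\ne\ell\})\big\}\le4\sigma.
$$

### 5.2 Data and Label Conditions

The public distribution must cover each client, but it may put most of its mass elsewhere.

**Condition A (One-sided coverage).** There is a nondecreasing concave function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ such that $\mathcal D_i(V)\le\psi(\mathcal Q(V))$ for all $i$ and $V$. The protocol uses $\theta=\psi(\sigma)$.

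The coverage condition of [1] gives $\psi(s)=Ws$ with $W=w_1/\min_i\mathcal Q(\operatorname{supp}\mathcal D_i)$. The reverse ratio $w_2$ plays no role. Unbounded ratios are also allowed: if $\mathbb E_{\mathcal Q}[(d\mathcal D_i/d\mathcal Q)^2]\le\chi$, then Cauchy–Schwarz gives $\psi(s)=\sqrt{\chi s}$.

The hypothesis classes need only contain coarse approximations to the targets.

**Condition B (Coarse robust approximation).** We have $\rho\le\sigma$, and for each $i$ there are $f_i^\circ\in\mathcal H_i$ and $h_i^\circ\in\mathcal H_S$ with

$$
\mathcal Q(f_i^\circ\ne y_i)\le\sigma,\qquad \mathcal Q(\partial f_i^\circ)\le\frac{\sigma}{8L},\qquad \mathcal Q(h_i^\circ\ne y_i)\le\sigma,\qquad \mathcal Q(\partial h_i^\circ)\le\rho.
$$

The values of $y_i$ outside the support of $\mathcal D_i$ affect neither the data nor the risk, so they may be chosen to suit this condition.

Finally, we use class-conditional expansion in the form of [2], for the client distributions only.

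**Condition C (Expansion).** There are $b\in(0,1)$ and $c\in(1,1/b]$ such that, for all $i$ and $\ell$, every set $V$ with $\mu_{i\ell}(V)\le b\,p_{i\ell}$ satisfies $\mu_{i\ell}(\mathcal N(V))\ge c\,\mu_{i\ell}(V)$.

### 5.3 Risk Bounds

Suppose that Conditions A–C hold and that

$$
n\ge\frac{1024L^3\Lambda}{\sigma},\qquad m\ge\frac4\theta\ln\frac{12MN}{\sigma\delta}. \tag{2}
$$

Let $\nu_i$ be the total mass of the classes that are too rare for the chosen resolution:

$$
\nu_i=\sum_{\ell}p_{i\ell}\,\mathbf 1\Big\{p_{i\ell}<\frac{64c\,\theta}{(c-1)b}\Big\}.
$$

**Theorem 1 (Server risk).** With probability at least $1-\delta$, every client $i$ satisfies

$$
R_i(h_{\pi(i)})\le\nu_i+\frac{\psi\big((\sqrt\rho+2\varepsilon)^2\big)}{c-1}.
$$

Moreover, $K\le\min\{K^\circ,\ J(M+1)^{3/\sigma}\}$, where $K^\circ$ is the number of distinct models $h_i^\circ$ and $J$ is the number of distinct classes $\mathcal H_i$.

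**Theorem 2 (Client risk).** On the same event, every local model $f_i$ satisfies the risk bound of Theorem 1 with $\rho$ replaced by $\mathcal Q(\partial f_i^\circ)$.

Once all classes are resolved, the approximation error $\sigma$ disappears from the server's bound. Thus clients whose own classes have a constant error floor can teach the server a model of vanishing risk.

**Corollary 1 (Personalization risk).** Suppose $\mathcal D_i\le W\mathcal Q$ for all $i$, and every nonzero $p_{i\ell}$ is at least $p$. Take $\sigma=(c-1)bp/(64cW)$ and $\theta=W\sigma$. Under Conditions B and C and (2), with probability at least $1-\delta$,

$$
R^\dagger\le\max_iR_i(h_{\pi(i)})\le\frac{W}{c-1}\Big(2\rho+\frac{64\Lambda}{n}\Big).
$$

The label requirement in (2) is $O\big(\frac{c}{(c-1)bp}\log\frac{MN}{\sigma\delta}\big)$ per client.

*Proof.* Here $\nu_i=0$ and $(\sqrt\rho+2\varepsilon)^2\le2\rho+8\varepsilon^2$. ∎

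The following table compares this with Corollary 1 of [1], whose remainder term also absorbs a multiple of the robustness loss.

| | COSMOS [1] | CUPOLA |
|---|---|---|
| Statistical error | $\tilde O(n^{-1/2})$ | $\tilde O\big(Wd/((c-1)n)\big)$ |
| Rounds to reach it | $O(\log n)$ | 1 |
| Expansion | $c>2w_1w_2+1$, for $\mathcal D_i$ and restricted $\mathcal Q$ | $c>1$, for $\mathcal D_i$ |
| Coverage | bounded ratios in both directions | one-sided |
| Off-support data | small gradient, dominated curvature | a robust coarse approximation exists |
| Strong convexity and margins | assumed | not needed |
| Tight clusters and safe updates | assumed in every round | not needed |
| Supervision | pseudo-label error at most $1/3$ in every round | label count (2) |

**Robustness on the supports.** The robustness condition of [1] gives $\mathcal D_i(\partial y)\le\rho$ for a common target $y$. Suppose that $y$ lies in the client and server classes and that $\rho\le\sigma/(8L)$. This on-support condition is then enough in two cases.

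First, if $\mathcal Q$ is a mixture of the $\mathcal D_i$, then $\mathcal Q(\partial y)\le\rho$ and Condition B holds.

Second, suppose client $i$ knows its importance weights $d\mathcal D_i/d\mathcal Q\le W$, as the weighted client objective of [1] allows. It keeps each public point with probability $W^{-1}d\mathcal D_i/d\mathcal Q$. By a Chernoff bound, this yields at least $n/(2W)$ i.i.d. points from $\mathcal D_i$, except with probability $e^{-n/(8W)}$. Our proofs treat one client at a time, so we may use $\lceil n/(2W)\rceil$ of these points as that client's pool, with $\psi(s)=s$. If (2) holds for this pool size, then $K=1$ and

$$
R_i(h_1)\le\nu_i+\frac{2\rho+128W\Lambda/n}{c-1}.
$$

**Pooling labels.** Clients can also share the label requirement if they are willing to send counts. One label per client then suffices in a large enough federation.

**Corollary 2.** Suppose all clients have the same class and the same target, and $\mathcal Q=\frac1N\sum_i\mathcal D_i$. Let every client report $(C,\ell)$ when the frequency of this pair among all $Nm$ examples is at least $9\sigma$. Then Theorems 1 and 2 hold with the second part of (2) replaced by $Nm\ge\frac4\sigma\ln\frac{12M}{\sigma\delta}$.

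## 6 Lower Bound

The next result applies to any protocol, even one that sees all the public and private data.

**Theorem 3.** Let $d\ge2$, $W\ge2$, $c>1$, $0<b\le\min\{1/2,1/c\}$, $\rho\ge0$ and $n,m,N\ge1$. There are a finite input space with neighborhoods, a binary class $\mathcal H$ with $\mathcal G(\mathcal H)$ of VC dimension at most $d$, and a family of instances with the following properties.

1. In each instance all clients share a pair $(\mathcal D,y)$ with $y\in\mathcal H$, $\mathcal D\le W\mathcal Q$ and $\mathcal Q(\partial y)\le\rho$. Condition C holds, and both classes have mass at least $3/8$.
2. In each instance $\mathcal D=\mathcal Q(\,\cdot\mid\operatorname{supp}\mathcal D)$ and $\mathcal D(\partial y)=0$.
3. Every protocol that outputs models in $\mathcal H$ has, on some instance,
$$
\mathbb E R^\dagger\ge\frac1{72}\min\Big\{\frac{W(\rho+d/n)}{c-1},\ \frac{d}{cNm},\ \frac1{c^2}\Big\}.
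$$
For protocols that output arbitrary models, the bound holds after division by $c$.

Under the hypotheses of Corollary 1, the first term of the minimum is smaller than the third, because $\rho+d/n\le2\sigma$ and $b\le1/c$. The second term reflects learning from the pooled labels alone. Whenever labels are scarce enough that the first term is smallest, Corollary 1 is therefore optimal up to the logarithmic factor $\Lambda/d$.

Theorem 3 also accounts for our conditions. Fix $b,c,p$ and let $Nm\le d$. Corollary 1 requires robustness loss of order $1/W$ and a pool of order $Wd$, up to logarithms, and the theorem shows that the risk is bounded away from zero otherwise.

Finally, take $\rho=1$ and $Nm\le d$. By part 2, the instances satisfy the coverage, expansion and robustness conditions of [1], with $w_1=w_2=1$ and zero on-support robustness loss. Yet the risk is at least $1/(72c^2)$ for every $n$. So when supports are unknown, some assumption about the rest of the pool is unavoidable.

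## 7 Conclusion

One round of pseudo-labels achieves near-optimal personalization risk under any expansion factor $c>1$, even when each client occupies an unknown part of the public pool. The cores reduce the client's task to labeling a few sets, which is why its label requirement does not grow with model complexity.

The result is statistical. As in [2,3], we assume that the $0$–$1$ optimization problems are solved exactly, and we report no experiments. Efficient surrogates for Algorithm 1 and the remaining logarithmic factors are left open.

## Appendix A: Notation Table

| Notation | Description |
|---|---|
| $N,M,K$ | Numbers of clients, classes and server models |
| $n,m,d$ | Public sample size, labels per client, VC dimension |
| $\partial h$, $\operatorname{in}(V)$ | Boundary of a model, inner boundary of a set |
| $\mu_{i\ell}$, $p_{i\ell}$ | $\mathcal D_i$ restricted to class $\ell$, and its mass |
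| $\psi$, $W$ | Coverage function, density ratio bound |
| $\sigma$, $\theta=\psi(\sigma)$ | Public and private resolutions |
| $b,c,\rho$ | Expansion and robustness parameters |
| $Z_v,Y_v,C$ | Bag, working set, core |
| $L,s_t$ | Number of passes, splitting threshold |
| $\mathcal V_i(\mathcal H,r)$ | Models feasible for client $i$ with budget $r$ |

## Appendix B: Omitted Proofs

### B.1 Proof of Lemma 1

For any set $V$, the neighborhood of $V\setminus\operatorname{in}(V)$ lies in $V$. Applying expansion to $V\setminus\operatorname{in}(V)$ gives

$$
\mu(V)\le a\quad\Longrightarrow\quad\mu(V)\le\frac{c}{c-1}\,\mu(\operatorname{in}(V)). \tag{3}
$$

*Step 1: Shrink $E$ until every test has a small side.* If $G$ is a side of a test $(f,\ell)$ of the tree, then

$$
\operatorname{in}(E\cap G)\subseteq G\cap(\operatorname{in}(E)\cup\partial f).
$$

So the inner boundaries of $E\cap G$ and $E\setminus G$ have total mass at most $2\eta$. If both sets have mass greater than $a$, replace $E$ by one whose inner boundary has mass at most $\eta$. This preserves the hypotheses and lowers $\mu(E)$ by more than $a$, so the process stops. It suffices to prove the lemma for the final set, which we again call $E$.

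Every test of the tree now has a side $B$ with $\mu(E\cap B)\le a$. Fix one such side for each test and call it *small*. By (3),

$$
\mu(E\cap B)\le\frac{2c\eta}{c-1}=\frac a2. \tag{4}
$$

*Step 2: Descend away from the small sides.* Starting at the root, always move to the child opposite the small side. Let $f_1,\dots,f_k$ be the models met along the way, and let $B_1,\dots,B_k$ be the small sides. The bags along the path are $Z_0=\mathcal X$ and $Z_j=(Z_{j-1}\cup\partial f_j)\setminus B_j$, ending in a core $C=Z_k$.

Put $V_j=B_j\cup\dots\cup B_k$ and $V_{k+1}=\emptyset$. We claim that

$$
\mathcal X=V_1\cup C\qquad\text{and}\qquad\mathcal N(V_j)\subseteq V_j\cup C\quad\text{for all }j. \tag{5}
$$

The first statement holds because a point outside $V_1$ is never removed. For the second, take $x\in\mathcal N(V_j)\setminus V_j$. For some $r\ge j$, the point $x$ lies outside $B_r$ and has a neighbor in $B_r$. Hence $x\in\partial f_r\setminus B_r\subseteq Z_r$. Since $x$ lies in none of $B_{r+1},\dots,B_k$, it belongs to $C$.

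*Step 3: Apply expansion once.* Suppose that $\mu(C\cap E)<\eta$, and let $A_j=(E\setminus\operatorname{in}(E))\cap V_j$. By (5), $\mu(A_1)>a-2\eta>a/2$, while $A_{k+1}=\emptyset$. Let $j$ be the largest index with $\mu(A_j)>a/2$. By (4),

$$
\mu(A_j)\le\mu(A_{j+1})+\mu(E\cap B_j)\le a,
$$

so $A_j$ expands. On the other hand, (5) gives

$$
\mathcal N(A_j)\subseteq E\cap(V_j\cup C)\subseteq A_j\cup\operatorname{in}(E)\cup(C\cap E).
$$

Therefore $(c-1)a/2<(c-1)\mu(A_j)<2\eta=(c-1)a/(2c)$, a contradiction. ∎

### B.2 Proof of Lemma 2

*A deviation bound.* We use the relative Vapnik–Chervonenkis inequalities [18, Theorem 5.1]. Let $\hat{\mathcal Q}$ be the empirical measure of $n'$ i.i.d. points from $\mathcal Q$, and let a family of sets have at most $\Pi$ traces on any $2n'$ points. With probability at least $1-\delta'$, every set $A$ in the family satisfies

$$
|\hat{\mathcal Q}(A)-\mathcal Q(A)|\le2\sqrt{\max\{\hat{\mathcal Q}(A),\mathcal Q(A)\}\,\ln(8\Pi/\delta')/n'}.
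$$

In particular, $\big|\sqrt{\hat{\mathcal Q}(A)}-\sqrt{\mathcal Q(A)}\big|\le2\sqrt{\ln(8\Pi/\delta')/n'}$.

Call a set *$k$-simple* for $\mathcal H$ if it is a union of cells of an ordinary decision tree with at most $k$ internal nodes, each querying a set in $\mathcal G(\mathcal H)$. By padding, we may assume exactly $k$ internal nodes. There are at most $4^k$ tree shapes and $2^{k+1}\le4^k$ choices of cells. Fix a set $Z$ and let $n'\le n$. By Sauer's lemma, the sets $Z\cap A$ with $A$ $k$-simple have at most $(16(2n+1)^d)^k$ traces on $2n'$ points.

Take $\delta'=2^{-k}\delta/(2Nn)$ and sum over $k\ge1$. With probability at least $1-\delta/(2Nn)$,

$$
\Big|\sqrt{\hat{\mathcal Q}(Z\cap A)}-\sqrt{\mathcal Q(Z\cap A)}\Big|\le2\sqrt{k\Lambda/n'}\quad\text{for all }k\ge1\text{ and all }k\text{-simple }A. \tag{6}
$$

Since $L\ge2$, each of $U_0,\dots,U_L$ has at least $n/(4L)\ge256L^2\Lambda/\sigma$ points. For these blocks, the right side of (6) is at most $u\sqrt k$, where

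$$
u=\sqrt\sigma/(8L).
$$

For $U_*$ and $k=1$, it is at most $\varepsilon$, and $\varepsilon\le\sqrt\sigma/2$.

*The good event.* For each client $i$, apply (6) in the following cases:

- on $U_0$, with $Z=\mathcal X$ and class $\mathcal H_i$;
- on each $U_t$ with $t\ge1$, with class $\mathcal H_i$ and with $Z$ ranging over the bags of the leftmost $\lfloor3/\sigma\rfloor$ leaves at the start of pass $t$;
- on $U_*$, with each of $\mathcal H_i$ and $\mathcal H_S$, and with $Z$ ranging over $\mathcal X$ and the leftmost $\lfloor3/\sigma\rfloor$ cores.

If there are fewer leaves, we take all of them. In each case $Z$ is independent of the block used. There are at most $3(L+3)/\sigma\le n$ applications per client, so all of them hold on an event $\mathcal E$ of probability at least $1-\delta/2$. We work on $\mathcal E$ and fix $i$.

*Part 1.* We have $u\le\frac18\sqrt{\sigma/L}$. Both claims follow from (6) on $U_0$, because $8^{-1/2}+\frac18<\frac12$ and $\frac12+\frac18<2^{-1/2}$.

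Write $\beta=\sigma/(2L)$. By part 1, each split raises the total $\mathcal Q$-mass of the leaf bags by at most $\beta$.

*Part 2.* Let $k_t$ be the number of splits in pass $t$. Every pass terminates, because the leaves created below a given starting leaf have disjoint working sets, each of empirical mass greater than $\sigma$. In particular, $k_1<1/\sigma$. We prove by induction that

$$
k_t<2^{1-t}/\sigma. \tag{7}
$$

Assume this holds through pass $t<L$. There are then at most $1+2/\sigma\le3/\sigma$ leaves at the start of passes $t$ and $t+1$, so $\mathcal E$ covers all their bags.

Fix a leaf at the start of pass $t$, with bag $Z$. Let $k$ and $k'$ be the numbers of splits made in its subtree in passes $t$ and $t+1$. It suffices to show that $k'\le k/2$. Suppose instead that $k<2k'$.

Let $v$ range over the $k+1$ leaves of this subtree at the end of pass $t$, and let $Y_v\subseteq Z_v$ be their working sets at that time. The sets $Y_v$ partition $Z$, and the bags have total mass at most $\mathcal Q(Z)+k\beta$. Hence

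$$
\sum_v\mathcal Q(Z_v\setminus Y_v)\le k\beta. \tag{8}
$$

Let $j_v$ be the number of splits in the subtree of $v$ in pass $t+1$, so that $\sum_vj_v=k'$. Read as an ordinary decision tree, these tests partition $\mathcal X$ into $j_v+1$ cells. Since pass $t$ stopped, each of the tests has a side $B$ with $\hat{\mathcal Q}_t(Y_v\cap B)\le s_t$. Fix one such side per test. Let $F_v$ be the union of all cells except the one reached by always avoiding these sides. Then $F_v$ is contained in the union of the chosen sides, so

$$
\hat{\mathcal Q}_t(Y_v\cap F_v)\le j_vs_t. \tag{9}
$$

Also, $Z_v\cap F_v$ is a disjoint union of $j_v$ working sets created in pass $t+1$, so $\hat{\mathcal Q}_{t+1}(Z_v\cap F_v)\ge j_vs_{t+1}$. The set $F_v$ is $j_v$-simple, and $\sqrt{s_{t+1}}=\sqrt{s_t}+8u$. Thus (6) on $U_{t+1}$ gives

$$
\mathcal Q(Z_v\cap F_v)\ge j_v(\sqrt{s_t}+7u)^2. \tag{10}
$$

When $j_v=0$, the set $F_v$ is empty and (9) and (10) hold trivially.

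The disjoint union $\bigcup_v(Y_v\cap F_v)$ is the intersection of $Z$ with a $(k+k')$-simple set. By (9), by (6) on $U_t$, and since $k+k'<3k'$,

$$
\sum_v\mathcal Q(Y_v\cap F_v)\le\big(\sqrt{k's_t}+u\sqrt{k+k'}\big)^2\le k'(\sqrt{s_t}+2u)^2. \tag{11}
$$

Sum (10) over $v$, apply (8) and (11), and divide by $k'$. This yields

$$
(\sqrt{s_t}+7u)^2\le(\sqrt{s_t}+2u)^2+2\beta.
$$

The difference of the two squares is at least $10u\sqrt\sigma=5\sigma/(4L)$, whereas $2\beta=\sigma/L$. This contradiction proves (7).

There are therefore fewer than $2/\sigma$ splits in total. So there are at most $3/\sigma$ cores, and their total mass is at most $1+2\beta/\sigma\le2$.

*Part 3.* By (7) and the choice of $L$, we have $k_L=0$. Hence the cores are the bags at the start of pass $L$, and for each core $C$, every test from $\mathcal F_i$ has a side $B$ with $\hat{\mathcal Q}_L(C\cap B)\le s_L$. By (6),

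$$
\sqrt{\mathcal Q(C\cap B)}\le(2-1/L)\sqrt\sigma+u\le2\sqrt\sigma. \qquad∎
$$

### B.3 Proofs of Risk Bounds

By concavity, $\psi(\kappa\sigma)\le\kappa\theta$ for every $\kappa\ge1$. We use this throughout.

We first control the reports. Let $\hat q$ be the average of $m$ independent Bernoulli variables, not necessarily identically distributed, and let $q=\mathbb E\hat q$. Hoeffding's inequality [19, Theorem 1] bounds the probability of a deviation beyond $q'$, on either side of $q$, by $\exp(-m\,\mathrm{kl}(q'\|q))$, where $\mathrm{kl}$ is the binary relative entropy. Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(q'\|q)\ge(\sqrt{q'}-\sqrt q)^2$. Therefore

$$
\Pr\big(|\sqrt{\hat q}-\sqrt q|>z\big)\le2e^{-mz^2}. \tag{12}
$$

Condition on a public sample in $\mathcal E$. Apply (12) with $z=\sqrt\theta/2$ to the at most $3MN/\sigma$ triples of a client, a core and a label. By (2), all these estimates hold with probability at least $1-\delta/2$.

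A reported pair then has $\mu_{i\ell}(C)\ge6.25\theta>\psi(5\sigma)$. A pair with $\mu_{i\ell}(C)\ge16\theta$ has empirical frequency at least $12.25\theta$. So, with overall probability at least $1-\delta$, the event $\mathcal E$ holds together with the following two properties.

- **(P1)** If client $i$ reports $(C,\ell)$, then $\mathcal Q(C\cap\{y_i=\ell\})>5\sigma$.
- **(P2)** If $C$ is a core of client $i$ and $\mu_{i\ell}(C)\ge16\theta$, then client $i$ reports $(C,\ell)$.

The rest of the argument is deterministic, and rests on the next lemma.

**Lemma 3 (Feasible models exist and are accurate).** Assume $\mathcal E$, (P1) and (P2). Fix a client $i$, a class $\mathcal H\in\{\mathcal H_i,\mathcal H_S\}$, and $r\in[0,\sigma]$.

1. Each core is reported with at most one label.
2. Every $g\in\mathcal H$ with $\mathcal Q(g\ne y_i)\le\sigma$ and $\mathcal Q(\partial g)\le r$ belongs to $\mathcal V_i(\mathcal H,r)$.
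3. Every $h\in\mathcal V_i(\mathcal H,r)$ has $R_i(h)\le\nu_i+\psi\big((\sqrt r+2\varepsilon)^2\big)/(c-1)$.

*Proof.* Let $(C,\ell)$ be reported. By (P1) and Condition B, $\mathcal Q(C\cap\{f_i^\circ=\ell\})>4\sigma$. By Lemma 2, we have $f_i^\circ\in\mathcal F_i$, and hence $\mathcal Q(C\cap\{f_i^\circ\ne\ell\})\le4\sigma$. It follows that

$$
\mathcal Q(C\cap\{y_i\ne\ell\})\le5\sigma. \tag{13}
$$

Together with (P1), this rules out a second label for $C$ and proves part 1.

For part 2, (13) gives $\mathcal Q(C\cap\{g\ne\ell\})\le6\sigma$ for every reported pair. By (6) on $U_*$, the empirical mass of this set is at most $(\sqrt6+\frac12)^2\sigma<9\sigma$. Likewise, $\hat{\mathcal Q}_*(\partial g)\le(\sqrt r+\varepsilon)^2$. So $g\in\mathcal V_i(\mathcal H,r)$.

For part 3, let $h\in\mathcal V_i(\mathcal H,r)$. By (6) on $U_*$,

$$
\mathcal Q(\partial h)\le(\sqrt r+2\varepsilon)^2\le4\sigma,\qquad \mathcal Q(C\cap\{h\ne\ell\})\le13\sigma\ \text{ for every reported }(C,\ell). \tag{14}
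$$

Fix a class $\ell$ with $p_{i\ell}\ge64c\theta/((c-1)b)$. Put $\mu=\mu_{i\ell}$, $a=bp_{i\ell}$ and $E=\{h\ne\ell\}$. The constant in Lemma 1 is then $\eta=(c-1)a/(4c)\ge16\theta$.

We claim that $\mu(E)\le a$. Every test $(f,\ell')$ of the tree has $\mu(\partial f)\le\psi(\sigma)\le\eta$, by Lemma 2. Also $\operatorname{in}(E)\subseteq\partial h$, so (14) gives $\mu(\operatorname{in}(E))\le4\theta\le\eta$. If $\mu(E)>a$, Lemma 1 provides a core $C$ with $\mu(C\cap E)\ge16\theta$. By (P2), the pair $(C,\ell)$ is reported. But then (14) gives $\mu(C\cap E)\le\psi(13\sigma)\le13\theta$, a contradiction. This proves the claim.

Condition C now applies to $E$. Since $\mathcal N(E)\subseteq E\cup\partial h$, it gives

$$
(c-1)\,\mu_{i\ell}(h\ne\ell)\le\mu_{i\ell}(\partial h).
$$

Sum this over all such classes, and bound the error on the remaining classes by $\nu_i$. We obtain $R_i(h)\le\nu_i+\mathcal D_i(\partial h)/(c-1)$. Condition A and (14) complete the proof. ∎

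**Proof of Theorem 1.** By part 2 of Lemma 3, $h_i^\circ\in\mathcal V_i(\mathcal H_S,\rho)$ for every $i$. So the server's problem is feasible and $K\le K^\circ$. Part 3 gives the risk bound.

Clients with the same class have the same cores. By part 1, there are at most $J(M+1)^{3/\sigma}$ distinct uploads. Equal uploads give equal feasible sets, so one model per distinct upload suffices. ∎

**Proof of Theorem 2.** Let $r=\mathcal Q(\partial f_i^\circ)\le\sigma$. By part 2 of Lemma 3, $f_i^\circ\in\mathcal V_i(\mathcal H_i,r)$. The minimizer $f_i$ therefore lies in this set too, and part 3 applies. ∎

**Proof of Corollary 2.** It suffices to recover (P1) and (P2). Let $y$ be the common target. The pooled frequency of $(C,\ell)$ is an average of $Nm$ independent Bernoulli variables, with mean $q=\mathcal Q(C\cap\{y=\ell\})$. By (12), with probability at least $1-\delta/2$, its square root is within $\sqrt\sigma/2$ of $\sqrt q$ for all of the at most $3M/\sigma$ pairs.

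A reported pair then has $q\ge6.25\sigma$, which gives (P1). If $\mu_{i\ell}(C)\ge16\theta>\psi(15\sigma)$, then $q>15\sigma$. The pooled frequency therefore exceeds $(\sqrt{15}-\frac12)^2\sigma>9\sigma$, which gives (P2). ∎

### B.4 Proof of Theorem 3

*The space and the class.* Let $k=d-1$, and use the labels $0$ and $1$. The space consists of two hubs $e_0,e_1$, an isolated point $o$, and for each $j\in[k]$ the interior points of a path

$$
e_0\;-\;x'_{j0}\;-\;x_{j0}\;-\;z_j\;-\;x_{j1}\;-\;x'_{j1}\;-\;e_1.
$$

The neighborhood of a point consists of the point and those adjacent to it. For $\xi\in\{0,1\}^k$, define

$$
h_\xi(e_\ell)=h_\xi(x'_{j\ell})=\ell,\qquad h_\xi(x_{j0})=h_\xi(z_j)=h_\xi(x_{j1})=\xi_j,\qquad h_\xi(o)=0.
$$

Let $\mathcal H$ be the set of all $h_\xi$. The family $\mathcal G(\mathcal H)$ has at most $3\cdot2^k$ members, so its VC dimension is at most $k+1=d$.

Call $\{x_{j\ell},x'_{j\ell}\}$ an *arm* of path $j$, and call it *active* if $\ell=\xi_j$. Then $\partial h_\xi$ is the union of the inactive arms.

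*The instances.* Set

$$
\zeta=\min\Big\{\frac{W\max\{\rho/k,\ 1/(4n)\}}{c^2-1},\ \frac1{4c^2Nm},\ \frac1{4kc^3}\Big\}.
$$

In instance $\xi$, the target is $h_\xi$. The distribution $\mathcal D$ gives masses $\zeta$, $(c-1)\zeta$ and $c(c-1)\zeta$ to $z_j$, $x_{j\xi_j}$ and $x'_{j\xi_j}$, respectively. So the interior of each path has mass $c^2\zeta$. Each hub has mass $(1-kc^2\zeta)/2\ge3/8$.

The distribution $\mathcal Q$ equals $\mathcal D/W$ on the support of $\mathcal D$. Off the support there are two cases.

- *Case I: $\rho/k\ge1/(4n)$.* Each inactive arm receives the public masses it would have if it were active. Then $\mathcal Q(\partial h_\xi)=k(c^2-1)\zeta/W\le\rho$.
- *Case II: $\rho/k<1/(4n)$.* Inactive arms receive no mass. Then $\mathcal Q(\partial h_\xi)=0$, and each active arm has public mass $(c^2-1)\zeta/W\le1/(4n)$.

The mass assigned so far is at most $5/(4W)<1$, and the remainder goes to $o$. In Case I, $\mathcal Q$ does not depend on $\xi$. Parts 1 and 2 of the theorem are now immediate, except for expansion.

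*Expansion.* It suffices to consider a set $V$ inside the support of one class, with at most half of that class's mass. The hub has mass at least $3/8$ and the rest of the class has mass at most $1/4$, so $V$ omits the hub.

If $V$ contains some $x'_{j\ell}$, then $\mathcal N(V)$ contains the hub, whose mass is at least $3/8\ge kc^3\zeta\ge c\,\mathcal D(V)$. Otherwise, consider each path separately. The set $\{z_j\}$ has mass $\zeta$, and its neighborhood has mass $c\zeta$. A subset of $\{z_j,x_{j\xi_j}\}$ containing $x_{j\xi_j}$ has mass at most $c\zeta$, and its neighborhood has mass $c^2\zeta$. These neighborhoods are disjoint across paths, and all their mass lies in the same class. So Condition C holds.

*Indistinguishability.* Draw $\xi$ uniformly and fix $j$. Consider the event that no private point falls in the interior of path $j$ and, in Case II, no public point falls in an arm of path $j$. By a union bound, this event has probability at least $1-\frac14-\frac14=\frac12$.

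Every data outcome in this event keeps the same probability when $\xi_j$ is flipped. Hence the model assigned to any given client mislabels $z_j$ with probability at least $1/4$. Summing over $j$ gives $\mathbb ER^\dagger\ge k\zeta/4$.

A model in $\mathcal H$ that mislabels $z_j$ also mislabels $x_{j\xi_j}$. For such models, $\mathbb ER^\dagger\ge kc\zeta/4$. Finally, $k\ge d/2$, $c/(c^2-1)\ge1/(2(c-1))$, and $\max\{\rho,d/(8n)\}\ge(\rho+d/n)/9$. Therefore

$$
\frac{kc\zeta}4\ge\min\Big\{\frac{W(\rho+d/n)}{72(c-1)},\ \frac d{32cNm},\ \frac1{16c^2}\Big\}.
$$

Some $\xi$ has expected risk at least the average over $\xi$, which proves part 3. ∎
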